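# Path-based formulations have near-optimal size for multi-echelon location–distribution on well-connected networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large a linear programming (LP) formulation must be to give a good bound for the location–distribution problem of Gendron and Semet, with any fixed number $K\ge2$ of echelons. A formulation may use arbitrary auxiliary variables, but its constraints may not depend on the costs. On a network with at most $n$ nodes per layer and $P$ routes from the hub to the customers, a strengthened path-based model has $O(P)$ inequalities and integrality gap $O(\log n)$. We prove that this size is essentially necessary on well-connected networks: when capacities are ample, every formulation with at most $P^{1-\varepsilon}$ inequalities has gap $n^{\Omega(\varepsilon)}$. The class of well-connected networks is defined by conditions on degrees, customer zones and bottlenecks. It includes complete networks, networks of high relative minimum degree, and networks defined by delivery radii on dense, evenly spread points in the plane. For the complete network, the gap thus falls from polynomial to logarithmic at size $n^{K+1}$.

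*Keywords:* Multi-echelon location–distribution; Path-based formulations; Extended formulations; Integrality gap; Directed Steiner tree

## 1. Introduction

This paper deals with the problem that Gendron and Semet [1] formulated for a fast delivery service. Goods leave a hub, are transferred at a depot and again at a satellite, and then reach the customers. Only sufficiently fast connections are available, and each site in use has a single supplier. The operator pays for the depots, for each vehicle sent along an arc, for each batch handled at a satellite, and for the final deliveries. We allow any fixed number $K\ge2$ of layers of sites. The original problem has $K=2$.

Gendron and Semet compared a small arc-based model with a stronger path-based model, which has a variable for every route. Similar comparisons recur in multi-echelon location [2,3]. The choice matters more as $K$ grows, since each echelon multiplies the number of routes. A comparison of given models, however, leaves the underlying question open: must a strong model be this large? Other variables and valid inequalities might give a comparable bound at a fraction of the size.

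We answer this question, on a broad class of networks, for all LP formulations whose constraints do not depend on the costs. Let the network have at most $n$ nodes per layer and $P$ routes. A strengthened path-based model has $O(P)$ inequalities and gap $O(\log n)$. Our main result, Theorem 12, is a converse. Suppose that the network is $(\alpha,\beta)$-connected (Definition 3) and that one vehicle or batch can hold the total demand. Then every formulation with $s$ inequalities and gap at most $\rho$ satisfies

$$s+1\ \ge\ \frac{P}{(\beta\rho\log n)^{C}},$$

where $C$ depends only on $K$ and $\alpha$. The parameter $\beta$ is constant for complete networks, and for the radius-defined networks of Proposition 13. On these networks, saving a polynomial factor on the number of routes costs a polynomial factor in the worst-case bound.

With ample capacities the problem is a directed Steiner tree problem on a layered graph, and the closest earlier work is in that literature. The flow relaxation has a large gap [4], which can be polynomial in the number of nodes [5]. At fixed depth, a logarithmic gap is attained by hierarchies [6,7] and by the path-based relaxation of Pashkovich, Pozzi and Sanità [8]. Our upper bound adapts these results, and the rounding of [9] behind them, to vehicles and batches.

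For lower bounds, Hajiaghayi and Yun [10] show that cost-independent linear and semidefinite formulations of directed Steiner tree need size $n^{\Omega(p)}$ for gap $n^{1/p^{1+o(1)}}$. They also show that the number of hierarchy rounds must be linear in the depth, and Belgi and Nutov [11] give further hierarchy bounds. These results concern graphs built for the purpose and leave at least a constant factor in the exponent undetermined. The general transfer theorems of [12,13] also lose such a factor. A near-cubic bound is known for exact formulations of the spanning tree polytope [14]. Our bound is restricted to LPs, but it gives the exact exponent for every $K$, tolerates any subpolynomial gap, and holds for each network in the class.

The proof draws on several earlier ideas. Our costs combine a gadget in the spirit of [4] with the induced matchings of Alon, Moitra and Sudakov [15]. Geometric prices, with each terminal charged to the first discrepancy on its route, also appear in [10,11]. Sending a few terminals to separate copies appears in [11]. We use the factorization argument of [16,17] and, as in [12], Chang's lemma [18].

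Section 2 gives the definitions, and Section 3 analyzes the path-based model. Section 4 constructs costs under which every solution is expensive. Section 5 constructs cheap signed combinations of solutions, whose negative weights are hidden from any small set of variables that does not contain a whole path and a customer. Section 6 places these objects in a given network, and Section 7 proves the lower bound. Section 8 gives examples and collects the consequences, and Section 9 lists open questions.

## 2. Notation and definitions

Throughout, $K\ge2$ is fixed, $n\ge3$, and logarithms are natural. The nodes of the network are:

- the hub $0$ (each depot is supplied from its closest hub in [1], so the hubs can be merged);
- the layers of *sites* $V_1,\dots,V_K$, where $V_1$ contains the depots and $V_K$ the satellites;
- the layer of customers $L=V_{K+1}$.

Each layer has at most $n$ nodes. The hub has an arc to every depot, and all other arcs go from a layer to the next. There are no parallel arcs. Unless other ends are named, a *path* goes from the hub to a site. It is *complete* if it ends at a satellite. A *route* $(\pi,l)$ is a complete path $\pi$ followed by an arc to a customer $l$. There are $P\le n^{K+1}$ routes, and we assume that every node and every arc lies on one.

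The demands and capacities, all positive, are:

- $v_l$ and $m_l$, the volume and the number of units ordered by customer $l$;
- $R_{ij}$, the volume carried by one vehicle on an arc $(i,j)$ that enters a site;
- $Q$, the number of units in one batch.

Capacities are *ample* if $R_{ij}\ge\sum_l v_l$ for all these arcs and $Q\ge\sum_l m_l$.

A *cost vector* consists of the following nonnegative numbers:

- $f_i$ for opening depot $i$;
- $e_{ij}$ per vehicle on arc $(i,j)$;
- $g_j$ per batch at satellite $j$;
- $c_{jl}$ for serving customer $l$ from satellite $j$.

A *solution* selects a tree of sites directed away from the hub, and assigns each customer to an adjacent satellite of the tree. It also specifies nonnegative integers $H_{ij}$ and $U_j$, the numbers of vehicles and batches, which must suffice for the resulting loads. The depots of the tree are open. As in [1], unused sites and spare vehicles are allowed and must be paid for.

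**Definition 1.** Fix the network, the demands and the capacities. A *formulation* consists of a polyhedron in any dimension, a point of the polyhedron for each solution, and an affine objective for each cost vector. At the point of a solution, the objective must equal the cost of that solution. The *size* is the number of inequalities describing the polyhedron. Equations are not counted.

**Definition 2.** A formulation has *gap at most* $\rho\ge1$ if, for every cost vector, its objective is at least $1/\rho$ times the optimal cost throughout the polyhedron.

The LP relaxations of the arc-based and path-based models of [1] are formulations in this sense. The plant location relaxation of [1] is not, because it selects satellites by inspecting the costs.

To describe the networks we treat, let $\alpha>0$ and partition the customers into *zones*. For a zone $Z$, let $S_Z$ be the set of satellites adjacent to at least one customer of $Z$. Let $b_Z(i)$ be the number of directed paths from $i$ to $S_Z$, so that $b_Z(j)=1$ for $j\in S_Z$. A route $(i_0=0,i_1,\dots,i_K,l)$ with $l\in Z$ has a *bottleneck* if, for some $0\le k<k'\le K$, more than $n^{-\alpha}b_Z(i_k)$ of the paths from $i_k$ to $S_Z$ visit $i_{k'}$.

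**Definition 3.** The network is *$(\alpha,\beta)$-connected* if:

1. every customer, and every site other than a depot, has at least $n^\alpha$ predecessors;
2. for some partition into zones of at least $n^\alpha$ customers each, at least $\beta^{-1}\sum_Z|Z|\,b_Z(0)$ routes have no bottleneck.

A family of networks is *well connected* if this holds with $\alpha>0$ fixed and $\beta=n^{o(1)}$.

The sum in condition 2 is at least $P$, so $\beta\ge1$. A small $\beta$ means that customers in a zone have overlapping options and that a fair share of the routes avoid bottlenecks.

## 3. Path-based formulation

We use a variable $X_{\pi l}\ge0$ for each route, $W_\tau$ for each path $\tau$, and $Y_i$ for each depot, together with $H_{ij}$ and $U_j$. Let $j(\pi)$ be the last site of $\pi$. Let $\bar X_{\tau l}$ be the sum of $X_{\pi l}$ over the complete paths $\pi$ that begin with $\tau$. The model is

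$$\min\ \sum_i f_iY_i+\sum_{(i,j)}e_{ij}H_{ij}+\sum_j g_jU_j+\sum_{(\pi,l)}c_{j(\pi)l}X_{\pi l}\tag{1}$$

subject to

$$\sum_\pi X_{\pi l}=1\qquad\text{for every customer } l,\tag{2}$$

$$\bar X_{\tau l}\le W_\tau\qquad\text{whenever $\tau$ begins a route to } l,\tag{3}$$

$$W_{(0,i)}\le Y_i,\qquad \sum_{\tau\text{ ends with }(i,j)}W_\tau\le H_{ij},\qquad \sum_{\pi:\,j(\pi)=j}W_\pi\le U_j,\tag{4}$$

$$\sum_{(\pi,l):\,(i,j)\in\pi}v_lX_{\pi l}\le R_{ij}H_{ij},\qquad \sum_{(\pi,l):\,j(\pi)=j}m_lX_{\pi l}\le QU_j.\tag{5}$$

Constraints (4) and (5) range over the depots, the arcs entering sites, and the satellites. Compared with [1], the model has a forcing constraint (3) for every initial part of a route. It also charges a whole vehicle and a whole batch to a path in use.

**Proposition 4.** *For every network, and all demands and capacities, (1)–(5) is a formulation of size $O(KP)$ and gap $O(K\log n)$.*

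**Proof.** Represent a solution by setting $X=1$ on its routes, $W=1$ on their initial parts and $Y=1$ on its depots, with its own $H$ and $U$. A tree contains at most one path to each site, and a positive load needs a vehicle or a batch, so (4) holds. The other constraints and the size bound are immediate.

Take an optimal LP solution, of value $z$. Define

$$C_{\pi l}=c_{j(\pi)l}+\frac{m_lg_{j(\pi)}}{Q}+v_l\sum_{(i,j)\in\pi}\frac{e_{ij}}{R_{ij}},\qquad C_l=\sum_\pi C_{\pi l}X_{\pi l}.$$

By (5), $\sum_lC_l\le z$. Call $\pi$ *cheap* for $l$ if $C_{\pi l}\le2C_l$. Cheap paths carry at least half of the flow of $l$. Let the *charge* of a path ending with $(i,j)$ be $e_{ij}$, plus $f_j$ if $j$ is a depot, plus $g_j$ if $j$ is a satellite. By (4), the charges weighted by $W$ sum to at most $z$.

Put $w_\tau=\max_l\bar X_{\tau l}\le W_\tau$, and give the trivial path the value $1$. These values do not increase along a path, and we ignore paths of value zero. Following [9], keep the trivial path. Keep each one-arc extension $\tau'$ of a kept path $\tau$ independently with probability $w_{\tau'}/w_\tau$. Then $\tau$ is kept with probability $w_\tau$, so the expected total charge is at most $z$.

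Fix $l$, and let $\xi$ be the sum of $X_{\pi l}/w_\pi$ over the kept cheap paths. Then $\mathbb E\xi\ge1/2$. Write $\pi\wedge\pi'$ for the longest common initial part of two paths. For given $\pi$ it has $K+1$ possible values, and $\bar X_{\tau l}\le w_\tau$ for each of them. Hence

$$\mathbb E\xi^2=\sum_{\pi,\pi'\text{ cheap}}\frac{X_{\pi l}X_{\pi' l}}{w_{\pi\wedge\pi'}}\le(K+1)\,\mathbb E\xi .$$

It follows that $\Pr(\xi>0)\ge(\mathbb E\xi)^2/\mathbb E\xi^2\ge1/(2K+2)$. Repeat the experiment $t=\lceil(2K+2)\log(4n)\rceil$ times. With probability at least $1/4$, every customer has a kept cheap path and the total charge is at most $2tz$.

In the union of the kept paths, take a shortest-path tree from the hub for the lengths $e_{ij}/R_{ij}$. Assign each customer to the end of one of its kept cheap paths. Rerouting along the tree does not increase $C_{\pi l}$. Use as few vehicles and batches as possible. Since $\lceil x\rceil\le1+x$, this solution costs at most $2tz+2z$. $\square$

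## 4. A family of cost vectors

Let $q$ be a positive integer, and put $D=2^q$, $\Omega=\{1,\dots,32\}^{8q}$ and $w=|\Omega|=D^{40}$. Two points of $\Omega$ are *close* if they agree in at least $2q$ coordinates, and *far* otherwise. The next statement is a bipartite form of the construction in [15, Section 2.2].

**Proposition 5.** *Each point is close to at most $w/D$ points. The ordered far pairs can be partitioned into classes of size $D$ such that $a$ is close to $t'$ whenever $(a,t)$ and $(a',t')$ are distinct pairs of one class.*

**Proof.** The fraction of points close to a given point is at most $2^{8q}32^{-2q}\le1/D$.

There are at most $2^{6.5q}$ binary vectors of length $8q$ and weight at most $2q$. By a union bound, some linear map $\mathbb F_2^q\to\mathbb F_2^{8q}$ therefore sends every nonzero vector to a vector of weight at least $2q$. Let its image act on pairs $(a,t)$, where a vector exchanges the entries of $a$ and $t$ on its support. This preserves the set of coordinates where $a$ and $t$ agree. If a nonzero vector sends a far pair $(a,t)$ to $(a',t')$, then $a$ and $t'$ agree on its support and are close. In particular $t'\ne t$, so the orbits have size $D$. They are the required classes. $\square$

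We call the classes *matchings*. Within a matching, the first entries are distinct and so are the second entries.

The set of *terminals* is $\mathcal T=\Omega^{K-1}$, and its size is $\kappa=w^{K-1}$. A *label* of level $k<K$ is a tuple $(M_1,\dots,M_{k-1},a_k)$ of $k-1$ matchings and one point. A label of level $K$ is a tuple $(M_1,\dots,M_{K-1})$ of matchings. We use two relations:

- A label of level $k+1$ *follows* a label of level $k$ if they share $M_1,\dots,M_{k-1}$ and $a_k$ is a first entry of $M_k$.
- A label of level $K$ *covers* a terminal $t$ if $t_k$ is a second entry of $M_k$ for every $k$.

There is also a *blank* $\bot$, which is not a label and takes part in neither relation. Put

$$p_k=\frac{w^{K-k}}{D},\quad N_k=w^{k-1}\quad(k<K),\qquad p_K=1,\quad N_K=\frac{\kappa}{D}.$$

Then $N_kp_k=\kappa/D$ for all $k$.

Give each site either a label of its level or a blank, and choose distinct customers $l_t$ for $t\in\mathcal T$. These choices define a cost vector:

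- a labelled depot has $f_i=p_1$;
- an arc $(i,j)$ into a labelled site of level $k\ge2$ has $e_{ij}=p_k$ if the label of $j$ follows that of $i$, and has the *penalty* $e_{ij}=\kappa$ otherwise;
- $c_{jl_t}=1$ unless $j$ has a label that covers $t$;
- all other costs are zero.

**Proposition 6.** *Under any such cost vector, every solution costs at least $\kappa$.*

**Proof.** We may assume that no route of the solution uses a penalized arc. Consider a terminal $t$ whose assignment cost is zero. Its satellite is labelled. Moving upstream, we see that all sites on its route are labelled and that each label follows the preceding one. Let $t_k^*$ be the partner of $a_k$ in $M_k$.

If $t=t^*$, charge $t$ to its satellite. Otherwise, let $k$ be the first index with $t_k\ne t_k^*$, and charge $t$ to the site of level $k$ on its route. In this case $t_k$ is close to $a_k$, by Proposition 5.

A site of level $k<K$ has a unique path in the solution, and this path determines $t_1^*,\dots,t_{k-1}^*$ and $a_k$. The site therefore receives at most $(w/D)w^{K-1-k}=p_k$ charges. Likewise a satellite receives at most $p_K=1$ charge. The solution pays at least $p_k$ for each charged site of level $k$, and $1$ for each terminal that was not charged. $\square$

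For a terminal $t$, choose each $a_k$ independently and uniformly among the points far from $t_k$. Let $M_k$ be the matching that contains $(a_k,t_k)$. This gives a *chain* of $K$ labels, each following the preceding one, whose last label covers $t$. Let $\mu_t$ be its distribution, and let $\mu$ be the average of the $\mu_t$. The next statement limits what an incomplete chain reveals about $t$.

**Proposition 7.** *Let $I$ be a nonempty proper subset of $\{1,\dots,K\}$, and let $k=\max I$. If $E$ is the event that the labels at the levels in $I$ take prescribed values, then $\mu_t(E)\le2N_k\,\mu(E)$ for every $t$.*

**Proof.** Every point is far from the same number of points. Thus $\mu$ is generated by $K-1$ independent uniform far pairs, and $\mu_t$ arises by conditioning their second entries to equal $t$. Assume $\mu(E)>0$. By Bayes' rule, $\mu_t(E)/\mu(E)$ is a product over the pairs. The factor of pair $k'$ is $w$ times the conditional probability, given $E$, that its second entry is $t_{k'}$. This factor is

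- equal to $1$ if $E$ specifies neither $a_{k'}$ nor $M_{k'}$;
- at most $w/(w-w/D)\le2$ if $E$ specifies only $a_{k'}$;
- at most $w/D$ if $E$ specifies only $M_{k'}$;
- at most $w$ in all cases.

If $k<K$, pair $k$ is of the second kind and the later pairs are of the first kind. The product is then at most $2w^{k-1}$. If $k=K$, some $k'<K$ is missing from $I$, and pair $k'$ is of the third kind. The product is then at most $w^{K-1}/D$. $\square$

## 5. Signed combinations of solutions

Let $d\ge2$ be an integer, and put

$$\theta=\frac1{d\,2^{K+d+1}},\qquad h_1=\frac q\theta,\qquad h_k=\frac{N_k}{N_{k-1}}\quad(2\le k\le K).$$

The $h_k$ are positive integers, and $h_1\cdots h_k=h_1N_k$.

Let $F$ be a forest of sites whose roots are depots. Suppose that each terminal has a set of *available* satellites in $F$. A *full tree* for $t$ is a subtree rooted at a depot, in which each site of level $k<K$ has $h_{k+1}$ children and all satellites are available to $t$.

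A *configuration* gives each site of $F$ a label or a blank. It also gives each terminal either an available satellite or a fallback value $*$. Its cost is computed as in Section 4: we pay for every depot and once for every arc of $F$, and the fallback costs $1$.

We regard the sites and terminals as the variables of a configuration. A set of variables is *admissible* if:

- it has at most $d$ sites and at most $d$ terminals; and
- it does not contain both a terminal and all $K$ sites of a complete path of the forest.

Subsets of admissible sets are admissible. The cost is a sum of functions of admissible sets. Indeed, an arc involves two sites, and the cost of a terminal is a sum of terms that each involve it and at most one satellite.

**Proposition 8.** *Suppose that $F$ has at most $\Gamma N_k$ sites on each level $k$, and that every terminal has full trees in $h_1$ different components of $F$. Then there is a signed measure $\nu$ on configurations, of total mass $1$, such that:*

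1. *its marginal on every admissible set is nonnegative;*
2. *the integral of the cost is at most $(K\Gamma+1)\kappa/D$.*

**Proof.** *(1) Two distributions on a component.* Let $T$ be a component of $F$. To define a distribution $\lambda_T$, draw a chain from $\mu$ and toss a fair coin at each site other than the root. A site of level $k$ receives the $k$th label of the chain if all coins on its path, including its own, show heads. Otherwise it is blank.

If $T$ contains a full tree for $t$, fix one. To define $\mu_{t,T}$, choose a uniform satellite of this full tree. Label its path with an independent chain from $\mu_t$, and leave all other sites blank. If $T$ contains no full tree for $t$, put $\mu_{t,T}=0$.

Let $E$ prescribe the values of at most $d$ sites of $T$ that do not include a complete path. We claim that

$$\mu_{t,T}(E)\le2^{K+d+1}\lambda_T(E).\tag{6}$$

Assume that the left side is positive, so that the root is not prescribed to be blank. If $E$ prescribes only blanks, then $\lambda_T(E)\ge2^{-d}$ and (6) holds.

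Otherwise, the sites with prescribed labels lie on one path, and their levels form a proper subset of $\{1,\dots,K\}$. Let $j$ be the deepest of them, let $k$ be its level, and let $E'$ be the corresponding event for chains. The random path visits $j$ with probability $1/N_k$. By Proposition 7,

$$\mu_{t,T}(E)\le\mu_t(E')/N_k\le2\mu(E').$$

No site on the path to $j$ is prescribed to be blank. Under $\lambda_T$, the event $E$ therefore occurs whenever $E'$ occurs, the coins on this path show heads, and the coins at the prescribed blanks show tails. Hence $\lambda_T(E)\ge2^{-K-d}\mu(E')$, which proves (6).

*(2) The signed measure.* A *state* of $T$ is a pair $(\omega,t)$ or $(\omega,\varnothing)$, where $\omega$ gives values to the sites of $T$. In the first case we say that $t$ *claims* $T$. The weights of these states are, respectively,

$$\theta\mu_{t,T}(\omega)\qquad\text{and}\qquad\lambda_T(\omega)-\theta\sum_{t\in\mathcal T}\mu_{t,T}(\omega).$$

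They sum to $1$, and the marginal of $\omega$ is $\lambda_T$. Take the product of these signed measures over the components, listed in a fixed order. Assign each terminal to the labelled satellite of the first component it claims, or to $*$ if it claims none. This defines $\nu$.

*(3) Marginals.* Consider an admissible set, and let $\mathcal T'$ be its set of terminals. In each component, forget the values of the sites outside the set, and merge the claims of terminals outside $\mathcal T'$ with $\varnothing$. The variables of the set are functions of these reduced states. It therefore suffices to show that the reduced states have nonnegative weights.

The only weights in doubt are

$$\lambda_T(E)-\theta\sum_{t\in\mathcal T'}\mu_{t,T}(E).$$

They are nonnegative if $\mathcal T'$ is empty. Otherwise the set contains no complete path, and they are nonnegative by (6) and $|\mathcal T'|\le d$.

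*(4) Cost.* Under $\lambda_T$ no penalty is incurred, so the depots and arcs contribute at most $\sum_k\Gamma N_kp_k=K\Gamma\kappa/D$. In every product state of nonzero weight, a terminal that claims a component is assigned to a satellite that covers it. Its contribution thus equals the measure of the event that it claims nothing. This is at most $(1-\theta)^{h_1}\le e^{-q}\le1/D$. $\square$

## 6. Random forests in the network

In this section and the next, the network is $(\alpha,\beta)$-connected and $\rho\ge1$ is given. Set

$$d=\Big\lceil\frac{4(K+1)}{\alpha}\Big\rceil,\qquad \beta_1=3\cdot2^{K+1}\beta\,(2K\log n)^K,\qquad\Lambda=64K(K+1)\beta_1\log n,$$

$$\Gamma=8K\Lambda^Kh_1,\qquad r=K\Gamma\kappa .$$

Note that $\Gamma$ is linear in $q$. Choose the least positive integer $q$ such that

$$D=2^q\ge2\rho(K\Gamma+1).\tag{7}$$

Call a quantity *moderate* if it is at most $(\beta\rho\log n)^c$, where $c$ depends only on $K$ and $\alpha$. The quantities $\beta_1,\Lambda,D,w,\kappa,\Gamma$ and $r$ are moderate.

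Until the end of the proof of Theorem 12, we assume that

$$\beta\rho\log n\le n^\delta,\tag{8}$$

where $\delta=\delta(K,\alpha)>0$ is sufficiently small. Each of the finitely many moderate quantities that we use is then at most $n^{\alpha/8}$. Since $\log n\ge\log3>1$, a small $\delta$ also forces $n$ to be as large as we need.

A *backbone* is a set of sites that contains a predecessor of every customer and of every site other than a depot. It can serve all customers by itself.

**Proposition 9.** *There are a backbone, numbers $B_0,\dots,B_K$ with $B_K=1$, and a set $L'$ of customers with $2B_0|L'|\ge P/\beta_1$, such that:*

1. *every zone that meets $L'$ contains at least $n^{\alpha/2}$ customers of $L'$;*
2. *every $l\in L'$ has at least $B_0/\beta_1$ routes $(i_0,\dots,i_K,l)$ that avoid the backbone, have no bottleneck, and satisfy $B_k\le b_Z(i_k)<2B_k$ for all $k$, where $Z$ is the zone of $l$.*

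**Proof.** Put $P_0=\sum_Z|Z|b_Z(0)\ge P$. Select each site independently with probability $1/2$. The result fails to be a backbone with probability at most $Kn2^{-n^\alpha}\le2^{-K-1}$. Each route avoids it with probability $2^{-K}$. Some backbone is therefore avoided by at least $P_0/(2^{K+1}\beta)$ routes without bottleneck.

Classify these routes by rounding each $b_Z(i_k)$ down to a power of two. There are at most $(2K\log n)^K$ classes, so one class has at least $3P_0/\beta_1$ routes. This class defines the $B_k$.

Discard every customer that has fewer than $b_Z(0)/\beta_1$ routes in the class. Then discard every zone in which fewer than $|Z|/\beta_1$ customers remain. Each step removes at most $P_0/\beta_1$ routes. Let $L'$ be the set of remaining customers. They have at least $P_0/\beta_1$ routes of the class in total, and fewer than $2B_0$ each. Finally, $|Z|/\beta_1\ge n^{\alpha/2}$. $\square$

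We call the zones that meet $L'$, and the routes described in part 2, *retained*. A retained route has no bottleneck, so $B_k/B_{k-1}\le2n^{-\alpha}$. Put

$$\zeta=n^{-\alpha/2},\qquad\sigma_k=\Lambda h_k\frac{B_k}{B_{k-1}}.$$

Since $\prod_k(\Lambda h_k)\le r\le n^{\alpha/8}$, we have $\sigma_k\le\zeta$.

A random *marking* $\mathcal A$ is obtained by independent choices. Mark each site outside the backbone with probability $\zeta$. For $1\le k\le K$, mark each arc entering $V_k$ with probability $\sigma_k/\zeta$. A path is marked if all its sites and arcs are marked. For a path that ends on level $k$, this has probability at most

$$\sigma_1\cdots\sigma_k=\Lambda^kh_1N_k\frac{B_k}{B_0}\le r\frac{B_k}{B_0}.\tag{9}$$

Consider the sites at which exactly one marked path ends. The earlier sites on such a path have the same property. These sites and paths thus form a forest $F(\mathcal A)$, which is disjoint from the backbone.

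For a retained zone $Z$, define three sets of sites:

- $V^Z$ consists of the sites $i\in V_k$ outside the backbone with $b_Z(i)\ge B_k$, over all levels $k$;
- $J$ consists of the sites of $F(\mathcal A)$ that lie in $V^Z$;
- $F_Z$ is the subforest of those sites of $J$ whose ancestor sites all lie in $J$.

Call $(\mathcal A,Z)$ *good* if the following two conditions hold. First, $J$ has at most $\Gamma N_k$ sites on each level $k$. Second, every $l\in L'\cap Z$ has full trees in $h_1$ components of $F_Z$, where the available satellites are those adjacent to $l$. For a good pair, $|J|\le r$.

**Proposition 10.** *For every retained zone $Z$, we have $\mathbb E|J|\le r$, and $(\mathcal A,Z)$ is good with probability at least $1/2$.*

**Proof.** *(1) Number of sites.* Each path that ends in $V^Z\cap V_k$ has at least $B_k$ continuations to $S_Z$, so there are at most $2B_0/B_k$ such paths. By (9), the expected number of marked ones is at most

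$$2\Lambda^kh_1N_k\le\frac{\Gamma N_k}{4K}.$$

This gives $\mathbb E|J|\le r$. By Markov's inequality, the first condition fails with probability at most $1/4$.

*(2) Branching.* Fix $l\in L'\cap Z$ and put $\vartheta=1/(4K\beta_1)$. Start with the retained routes of $l$. While some initial part of length $k\in\{1,\dots,K-1\}$ begins at least one but fewer than $\vartheta B_k$ of the remaining routes, delete these routes. By the count in step (1), at most $2K\vartheta B_0=B_0/(2\beta_1)$ routes are deleted.

Every surviving initial part of length $k<K$, including the trivial one, now begins at least $\vartheta B_k$ surviving routes. It therefore has at least $\vartheta B_k/(2B_{k+1})$ surviving one-arc extensions. For each extension, independently, both the new arc and the new site are marked with probability $\sigma_{k+1}$. The expected number of such extensions is at least

$$\vartheta\Lambda h_{k+1}/2=8(K+1)h_{k+1}\log n .$$

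By the Chernoff bound, there are fewer than $h_{k+1}$ with probability at most $n^{-K-1}$. There are at most $Kn^K$ choices of a customer and an initial part. With probability at least $1-K/n$, all of them therefore have enough such extensions.

*(3) Collisions.* Let $\tau=(i_0,i_1,\dots)$ be a path that begins a retained route to $Z$, and condition on $\tau$ being marked. Suppose that a second marked path has the same end. Then there is a marked detour from some $i_k$ to a later $i_{k'}$, whose arcs and interior sites are not on $\tau$.

Since the route has no bottleneck, the number of paths from $i_k$ to $i_{k'}$ is at most

$$n^{-\alpha}\frac{b_Z(i_k)}{b_Z(i_{k'})}\le2n^{-\alpha}\frac{B_k}{B_{k'}}.$$

Each detour is marked with conditional probability at most $\sigma_{k+1}\cdots\sigma_{k'}/\zeta\le rB_{k'}/(\zeta B_k)$. A second marked path thus exists with conditional probability at most $2K^2rn^{-\alpha/2}$. By step (1), the expected number of marked paths $\tau$ of this kind is at most $r$. The probability of any such collision is at most $2K^2r^2n^{-\alpha/2}\le2K^2n^{-\alpha/4}$.

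*(4) Conclusion.* For large $n$, the three failure probabilities sum to at most $1/2$. Suppose that no failure occurs. Starting from the hub, step (2) gives each $l$ a tree of marked paths with successive branching numbers $h_1,\dots,h_K$. By step (3), these paths end at distinct sites of $F(\mathcal A)$. All their sites lie in $V^Z$. They therefore form $h_1$ full trees in different components of $F_Z$. $\square$

## 7. Lower bound on the size of a formulation

Let $\Sigma=\{0,1\}^b$, where $b$ is the least integer with $|\Sigma|>r+w^{2K}$. Each level has at most $w^{2K}$ labels, so we can fix a map from $\Sigma$ onto these labels and the blank.

A *character* on a product of copies of $\Sigma$ is the $\pm1$-valued parity of a set of bits. Its *support* is the set of $\Sigma$-coordinates that it involves. The characters form an orthonormal basis under the uniform distribution. A *density* is a nonnegative function of mean $1$. Define the moderate quantities

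$$\mathcal C=(r|\Sigma|)^{2d},\qquad\eta=\frac1{16\rho r\,\mathcal C},\qquad\Delta=\frac{2d(K+1)\log n}{\eta^{2}}.$$

We need the following form of Chang's lemma [18,12].

**Proposition 11.** *Let $\varphi$ be a density bounded by $n^{K+1}$. There is a set of at most $\Delta$ coordinates that contains the support of every character $\chi$ with support size at most $d$ and $|\mathbb E\varphi\chi|>\eta$.*

**Proof.** Choose such characters $\chi_1,\dots,\chi_h$ for as long as possible, each involving a coordinate not involved before. Under the uniform distribution they are independent uniform signs. Choose the signs in $\xi=\sum_i\pm\chi_i$ so that $\mathbb E\varphi\xi\ge\eta h$. By Jensen's inequality,

$$e^{\eta^2h}\le\mathbb E\,\varphi e^{\eta\xi}\le n^{K+1}(\cosh\eta)^h\le n^{K+1}e^{\eta^2h/2}.$$

Thus $dh\le\Delta$, and the union of the supports is the required set. $\square$

**Theorem 12.** *For all $K\ge2$ and $\alpha>0$ there is a constant $C$ with the following property. On any $(\alpha,\beta)$-connected network with $K$ echelons and ample capacities, every formulation of size $s$ and gap at most $\rho$ satisfies*

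$$s+1\ge\frac{P}{(\beta\rho\log n)^C}.$$

**Proof.** We take $C\ge(K+1)/\delta$. If (8) fails, the right side is at most $1$. We may therefore assume (8).

*(1) Random solutions and costs.* Fix a tree spanning the backbone, and for each customer fix an adjacent backbone satellite as its fallback. Draw a marking $\mathcal A$ and a uniform table $x\in\Sigma^L$.

The solution $(\mathcal A,x)$ uses the backbone tree together with $F(\mathcal A)$. It has one vehicle on each arc, including the hub arcs, and one batch at each satellite. Read $x_l$ as an integer in $\{0,\dots,|\Sigma|-1\}$. Number from $1$ the satellites of $F(\mathcal A)$ adjacent to $l$. Assign $l$ to the one numbered $x_l$ if it exists, and to its fallback otherwise. This solution is feasible because capacities are ample.

Independently, draw a retained zone $Z$ with probability $|L'\cap Z|/|L'|$, and then a uniform injection $t\mapsto l_t$ of $\mathcal T$ into $L'\cap Z$. Denote these two choices by $\mathcal B$. Also draw a uniform table $y$ with one symbol of $\Sigma$ per site. Each site $i\in V^Z$ receives the label or blank encoded by $y_i$, and all other sites are blank. By Section 4, this defines a cost vector $(\mathcal B,y)$.

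Let $\operatorname{cost}$ be the cost of the solution under this cost vector, and put

$$\Psi(\mathcal A,x;\mathcal B,y)=\frac{\operatorname{cost}-\kappa/\rho}{2\kappa r}.$$

Given $(\mathcal A,\mathcal B)$, this depends only on the *relevant* coordinates, namely $y_i$ for $i\in J$ and $x_{l_t}$ for $t\in\mathcal T$. Also $\operatorname{cost}\le\kappa(|J|+1)$. Call $(\mathcal A,\mathcal B)$ good if $(\mathcal A,Z)$ is good. Then $\Psi\le1$ at good pairs, and $\mathbb E\Psi\le1$ by Proposition 10.

*(2) A linear functional.* Fix a good pair. Apply Proposition 8 to $F_Z$, and make the other sites of $J$ blank. Every satellite of $F(\mathcal A)$ adjacent to $l_t$ belongs to $J$, and $|J|<|\Sigma|$. Each value of each variable is thus encoded by at least one symbol. By choosing one symbol per value, we regard $\nu$ as a signed measure on the relevant coordinates.

Define admissible sets of relevant coordinates as in Section 5, using the complete paths of $F(\mathcal A)$. The marginals of $\nu$ on these sets are probability distributions. For a character $\chi$, put

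$$\tilde{\mathbb E}\chi=\begin{cases}\int\chi\,d\nu&\text{if the support of $\chi$ is admissible},\\0&\text{otherwise},\end{cases}$$

and extend $\tilde{\mathbb E}$ linearly. At most $\mathcal C$ characters have admissible support, and $|\tilde{\mathbb E}\chi|\le1$. On functions of an admissible set, $\tilde{\mathbb E}$ agrees with $\nu$. It is therefore nonnegative on the nonnegative ones, and it agrees with $\nu$ on the cost. By Proposition 8 and (7), $\tilde{\mathbb E}\Psi\le-1/(4\rho r)$. Proposition 10 now gives

$$\mathbb E_{\mathcal A,\mathcal B}\big[\mathbf 1_{\rm good}\,\tilde{\mathbb E}\Psi\big]\le-\frac1{8\rho r}=-2\eta\,\mathcal C.\tag{10}$$

*(3) Factorization.* By Proposition 6, each of our objectives is at least $\kappa/\rho$ on the polyhedron. By Farkas' lemma, its excess over $\kappa/\rho$ there is a nonnegative constant plus a nonnegative combination of the $s$ slacks. The slacks depend only on the solution, and the multipliers only on the cost vector. Hence $\Psi$ is a sum of $s+1$ terms

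$$\varphi(\mathcal A,x)\,\psi(\mathcal B,y),\qquad\varphi,\psi\ge0 .$$

For one such term, put $\bar\varphi(\mathcal A)=\mathbb E_x\varphi$, $\bar\psi(\mathcal B)=\mathbb E_y\psi$ and $\omega=\mathbb E\bar\varphi\cdot\mathbb E\bar\psi$. The numbers $\omega$ sum to $\mathbb E\Psi\le1$. At a good pair,

$$\bar\varphi\bar\psi\le\max_x\varphi\cdot\max_y\psi\le1.\tag{11}$$

Pairs with $\bar\varphi\bar\psi=0$ contribute nothing and are ignored below.

*(4) The contribution of one term.* Call $\mathcal A$ *peaked* if $\max_x\varphi>n^{K+1}\bar\varphi$, and define peaked $\mathcal B$ in the same way. If $\mathcal A$ is not peaked, Proposition 11 applied to $\varphi/\bar\varphi$ gives a set $I(\mathcal A)$ of at most $\Delta$ customers. If $\mathcal B$ is not peaked, it gives a set $I(\mathcal B)$ of at most $\Delta$ sites. In the remaining cases, take these sets to be empty. The set of customers depends only on $\mathcal A$, and the set of sites only on $\mathcal B$.

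At a good pair, let $G$ be the average of $\varphi\psi/(\bar\varphi\bar\psi)$ over the coordinates that are not relevant. Then $\Psi$ is the sum of the terms $\bar\varphi\bar\psi\,G$. Each Fourier coefficient of $G$ is a product of a coefficient of $\varphi/\bar\varphi$ and one of $\psi/\bar\psi$. Both have absolute value at most $1$, so $\tilde{\mathbb E}G\ge-\mathcal C$ in all cases.

Call the good pair *exceptional* if one of the following holds:

- (a) $\mathcal A$ or $\mathcal B$ is peaked;
- (b) more than $d$ sites of $I(\mathcal B)$ are marked;
- (c) more than $d$ customers $l_t$ belong to $I(\mathcal A)$;
- (d) $I(\mathcal B)$ contains all sites of a marked complete path, and $I(\mathcal A)$ contains some $l_t$.

If the pair is not exceptional, the relevant coordinates in $I(\mathcal A)\cup I(\mathcal B)$ form an admissible set. The part of the Fourier expansion of $G$ supported on this set is a conditional expectation of $G$. It is nonnegative, and so is its image under $\tilde{\mathbb E}$. Every other character with admissible support has a coefficient of absolute value at most $\eta$, by Proposition 11. Therefore

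$$\tilde{\mathbb E}G\ge-\eta\,\mathcal C\quad\text{at good pairs that are not exceptional}.\tag{12}$$

*(5) The weight of the exceptional pairs.* In case (a), (11) gives $\bar\varphi\bar\psi\le n^{-K-1}\le1/P$. These pairs contribute at most $\mathbb E\sqrt{\bar\varphi\bar\psi/P}\le\sqrt{\omega/P}$ to $\mathbb E\bar\varphi\bar\psi$.

For the other cases, let $E_1$ and $E_2$ be events. Suppose that $\Pr_{\mathcal A}(E_1)\le\varepsilon_1$ for every $\mathcal B$, and that $\Pr_{\mathcal B}(E_2)\le\varepsilon_2$ for every $\mathcal A$. By (11) and the Cauchy–Schwarz inequality,

$$\mathbb E\big[\mathbf 1_{\rm good}\mathbf 1_{E_1}\mathbf 1_{E_2}\,\bar\varphi\bar\psi\big]\le\mathbb E\Big[\sqrt{\bar\psi}\,\mathbf 1_{E_1}\cdot\sqrt{\bar\varphi}\,\mathbf 1_{E_2}\Big]\le\sqrt{\omega\,\varepsilon_1\varepsilon_2}.\tag{13}$$

In case (b), take $\varepsilon_1=(\Delta\zeta)^{d+1}$ and $\varepsilon_2=1$. In case (c), take $\varepsilon_1=1$ and $\varepsilon_2=(\kappa\Delta n^{-\alpha/2})^{d+1}$, using part 1 of Proposition 9. In both cases $\varepsilon_1\varepsilon_2\le n^{-\alpha(d+1)/4}\le1/P$.

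In case (d), at most $\Delta^K$ complete paths have all their sites in $I(\mathcal B)$. By (9), we can take $\varepsilon_1=\Delta^Kr/B_0$. Each customer is chosen with probability at most $\kappa/|L'|$, so we can take $\varepsilon_2=\Delta\kappa/|L'|$. By Proposition 9,

$$\varepsilon_1\varepsilon_2\le\frac{2\beta_1r\kappa\Delta^{K+1}}{P}.$$

The four cases together contribute at most $\sqrt{\omega\Theta/P}$ to $\mathbb E\bar\varphi\bar\psi$, where $\Theta=32\beta_1r\kappa\Delta^{K+1}$.

*(6) Conclusion.* Sum over the $s+1$ terms, using (12), $\sum\omega\le1$ and $\sum\sqrt\omega\le\sqrt{s+1}$. This gives

$$\mathbb E_{\mathcal A,\mathcal B}\big[\mathbf 1_{\rm good}\,\tilde{\mathbb E}\Psi\big]\ge-\eta\,\mathcal C-\mathcal C\sqrt{\frac{(s+1)\Theta}{P}}.$$

Comparison with (10) yields $s+1\ge\eta^2P/\Theta$. Since $\Theta/\eta^2$ is moderate, the theorem follows. $\square$

## 8. Summary of size and gap relationships

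We first verify Definition 3 for two kinds of networks. The second is a simple model of on-time delivery, with a separate maximum distance for each echelon. Such networks can be sparse.

**Proposition 13.**

1. *Suppose that each layer has at least $n^{2\alpha}$ nodes, and that each node is adjacent to at least a fraction $1/\beta$ of each neighboring layer, where $\beta^K\le n^\alpha$. Then the network is $(\alpha,\beta)$-connected.*
2. *Divide the unit square into square cells of side $\ell$. Suppose that each cell contains between $n_k$ and $2n_k$ nodes of $V_k$, where $n_k\ge n^{2\alpha}$ for $1\le k\le K+1$. Join a node of $V_k$ to a node of $V_{k+1}$ exactly when their distance is at most $r_k$, where $4\ell\le r_k\le1$. For $n$ large in terms of $K$ and $\alpha$, the network is $(\alpha,\beta)$-connected with $\beta$ depending only on $K$.*

**Proof.** In both cases, the condition on predecessors is immediate.

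(1) Use the single zone $L$. From a node of level $k$, there are at least $\beta^{-K}|V_{k+1}|\cdots|V_K|$ paths to the satellites. At most $|V_{k+1}|\cdots|V_K|/|V_{k'}|$ of them visit a given site of level $k'$. The ratio is at most $\beta^Kn^{-2\alpha}\le n^{-\alpha}$, so there are no bottlenecks. Each complete path extends to at least $|L|/\beta$ routes.

(2) For each $k$, group the cells into rectangular *$k$-blocks*, whose sides have between $\lfloor r_k/(4\ell)\rfloor$ and twice that many cells. Nodes of $V_k$ and $V_{k+1}$ in the same $k$-block are adjacent. Let the zones be the sets of customers in the $K$-blocks, and put $A=\prod_{k=1}^K n_k(r_k/\ell)^2$. Counting backwards from a zone gives $b_Z(0)=O(A)$, with a constant depending only on $K$.

Call a route *local* if, for each $1\le k\le K$, its nodes in $V_k$ and $V_{k+1}$ share a $k$-block. Each customer has at least $A/64^K$ local routes. Replacing a site by another site of the same layer and cell preserves locality.

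Fix a customer $l\in Z$, a node $i$ of level $k$, and a level $k'$ with $k<k'\le K$. At most $n^\alpha$ sites of level $k'$ lie on more than $n^{-\alpha}b_Z(i)$ of the paths from $i$ to $S_Z$. By the replacement property, each of them lies on at most $n^{-2\alpha}b_Z(i)$ local continuations from $i$ to $l$. Now sum over the paths to $i$, over $i$, and over $k$ and $k'$. At most $K^2n^{-\alpha}b_Z(0)$ local routes of $l$ have a bottleneck. For large $n$ this is at most half of them. $\square$

**Theorem 14.** *Fix $K\ge2$ and a well-connected family of networks with $K$ echelons. There is a constant $c>0$ such that the following hold.*

1. *For all demands and capacities, the path-based model (1)–(5) has size $O(P)$ and gap $O(\log n)$.*
2. *Let $0<\varepsilon<1$ be fixed, let $n$ be sufficiently large, and let capacities be ample. Then every formulation of size at most $P^{1-\varepsilon}$ has gap at least $n^{c\varepsilon}$.*

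**Proof.** Part 1 is Proposition 4. For part 2, note that $P\ge n^\alpha$. Theorem 12 gives

$$(\beta\rho\log n)^C\ge P^\varepsilon/2\ge n^{\alpha\varepsilon}/2.$$

Since $\beta\log n=n^{o(1)}$, we can take $c=\alpha/(2C)$. $\square$

On the complete network with $n$ nodes per layer, $P=n^{K+1}$. The arc-based model has $O(n^2)$ inequalities, and a model with one flow per customer has $O(n^3)$. With ample capacities, the first has a polynomial gap for $K\ge2$, and the second for $K\ge3$. This remains true after adding any auxiliary variables and any $n^{K+1-\varepsilon}$ valid inequalities chosen independently of the costs.

Some hypothesis on the network is needed. Suppose that there is one satellite, the other layers have $n$ nodes, and all arcs between consecutive layers are present. With ample capacities this is a shortest-path problem. It has an exact formulation of size $O(n^2)$, although $P=n^K$.

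## 9. Conclusion

For every fixed number of echelons, we have determined the size needed for a subpolynomial gap on well-connected networks with ample capacities. Among LP formulations with cost-independent constraints, it is $P^{1-o(1)}$, and a strengthened path-based model attains it.

The result is asymptotic, and we have not tried to optimize the constant $C$. It does not restrict methods that inspect the costs before choosing variables or constraints. Column generation and the preprocessing behind the plant location relaxation of [1] are such methods, and the theorem gives a reason to use them.

Three questions remain. The first is whether semidefinite formulations can reach a subpolynomial gap with a smaller exponent. The second is how the critical size changes when each vehicle can carry the demand of only a few customers. The third is which parameter replaces the number of routes when most routes have bottlenecks.
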